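# Local Differential Privacy in Consumer Clustering: Minimax Rates and Rate-Optimal Noise for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Load profiles are often randomized for privacy before they are clustered. We determine the worst-case accuracy that this costs. We consider k-means with a fixed number $K\ge2$ of clusters on the normalized profiles of $n$ independent consumers, each with $T\ge5$ possibly signed readings. The loss is the excess mean squared error. For fixed $T$ and privacy level, the minimax loss has order $(\log n/n)^{2/(4T+1)}$ under Laplace noise, $(\log n/n)^{2/(T+1)}$ under the best private additive noise, and $(\log n/n)^{2/T}$ under the best one-round local protocol. A Laplace density with a small random ripple attains the second rate, and it attains the third when added after normalization. For $\epsilon\le1$ and large $N=n\epsilon^2$, we also determine the one-round rate for all $5\le T\le\sqrt N$, up to constants depending only on $K$. In this range, unlimited interaction gains at most a factor $O((\log N)^{2/T})$.**

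***Index Terms*—Consumer Behavior Analysis, Local Differential Privacy, Clustering, Minimax Rate.**

## I. Introduction

Smart meters have made load data plentiful. A standard use of these data is to group consumers by the shapes of their daily profiles, so that tariffs and demand response programs can be matched to each group. The same data expose private life. The usual remedy is to inject Laplace noise at the meter, which provides differential privacy (DP) [2].

Wang, Luo and Wu [1] ask what this remedy does to k-means. They bound the probability that a consumer stays in a cluster whose center is known. They leave open the theoretical role of granularity and the comparison with other mechanisms. An operator who sees only randomized data does not know the centers, so we study the underlying question: how well can the clusters be learned, and which mechanism should be used?

For a fixed number of clusters and $T\ge5$ possibly signed readings, we give matching worst-case upper and lower bounds. They have three consequences.

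- Local privacy creates a curse of dimensionality for k-means. It occurs already for two clusters, and interaction does not remove it.
- For fixed $T$, Laplace noise needs roughly the fourth power of the population that an optimal mechanism needs.
- For fixed $T$, an arbitrarily small ripple in the Laplace density restores the optimal exponent, provided the noise is added after normalization.

### A. Related Works

Two bodies of literature are closest. The first concerns private clustering. Without privacy, the minimax excess error has order $n^{-1/2}$ up to logarithms, for fixed $K$ and $T$ [3]. A trusted curator retains this exponent by using the exponential mechanism [4].

Local protocols have mostly been studied with a multiplicative loss [5], [6]. Chang *et al.* [7] and Dupré la Tour *et al.* [8] come within a factor $1+\alpha$ of the non-private ratio in one round. Their additive error contains a factor $K^{O(\alpha^{-2}\log(1/\alpha))}$. For fixed $K$, optimizing $\alpha$ in this guarantee gives excess error $(\log N)^{-1/2+o(1)}$, where $N=n\epsilon^2$. Stemmer's lower bound [5] has order $n^{-1/2}$. Theorem 1 locates the true rate between these bounds.

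The second body concerns clustering under measurement error. Loustau [9] proves upper bounds for deconvolution k-means, assuming a Hölder density and Pollard's regularity condition. Our bounds need neither assumption, include lower bounds, and treat the noise law as a design variable.

Several ingredients come from earlier work:

- Our estimators use deconvolution [10], a variant of the sign randomizer of [11], factorization mechanisms [12], polynomial approximation [13] and random Fourier features [14].
- Hiding a moment-matching perturbation in a random direction follows [15].
- The information bounds use chi-square contraction [16] and the product structure of interactive transcripts, as in [17].

Section II sets up the model. Section III states the results, Section IV discusses their meaning, and Section V concludes. The proofs are in the Appendix.

## II. Effective Clustering of Load Shapes

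### A. Overview of the Model

A consumer has a load profile $d\in\mathbb R^T$. As in [1], we cluster its shape $s=d/|d|$, which lies on the unit sphere $S$. Here $|\cdot|$ is the Euclidean norm.

**Assumption 1.** We have $K\ge2$ and $T\ge5$. The profiles $d_1,\dots,d_n$ are independent, with a common unknown law on $\mathcal D=\{x:1\le|x|\le2\}$.

**Remark:** No smoothness or separation is assumed. Readings may be negative, as net loads are. The upper bounds cover nonnegative profiles as a special case, while the lower bounds use signed ones. The nonnegative part of $S$ contains a $(T-2)$-dimensional sphere of radius $(T+1)^{-1/2}$. Hence, for $T\ge6$, the lower bounds of Theorem 1 also hold for nonnegative profiles, with $T-1$ in place of $T$ and an extra factor $1/(T+1)$.

Let $P$ be the law of $s$. For a codebook $\mathbf c=(c_1,\dots,c_K)$, define

$$\mathrm{SSE}_P(\mathbf c)=\mathbb E\min_j|s-c_j|^2,\qquad \mathcal E_P(\mathbf c)=\mathrm{SSE}_P(\mathbf c)-\min_{\mathbf c'}\mathrm{SSE}_P(\mathbf c').\tag{1}$$

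The *risk* of a procedure with output $\hat{\mathbf c}$ is the supremum of $\mathbb E\,\mathcal E_P(\hat{\mathbf c})$ over all laws allowed by Assumption 1. Unlike label agreement, this criterion remains meaningful when several clusterings are optimal. Running time is unrestricted.

### B. Granularity versus Attainable Resolution

The granularity $T$ will enter through

$$\Lambda_T(X)=\begin{cases}T\,X^{1/T},&T\le\log X,\\ e\log X,&T>\log X.\end{cases}\tag{2}$$

This is the minimum of $tX^{1/t}$ over $0<t\le T$. Its inverse will be the precision with which cluster boundaries can be examined.

## III. Main Results

### A. Revisit Local $\epsilon$-Differential Privacy

**Definition 1.** An *$\epsilon$-local protocol* produces a transcript $z$, which includes all public randomness. Given the profiles, $z$ has density $\prod_iq_i(z,d_i)$ with respect to a fixed measure, where

$$q_i(z,x)\le e^\epsilon q_i(z,x')\quad\text{for all }z\text{ and all }x,x'\in\mathcal D.\tag{3}$$

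The protocol has *one round* if, given the public randomness, each consumer independently sends one message that depends only on that consumer's profile.

The product form holds whenever consumers act on their own data and on earlier messages. Thus Definition 1 allows any number of rounds and repeated queries to the same consumer.

Let $R_\infty$ be the infimum of the risk over all $\epsilon$-local protocols and estimators. Let $R_1$ be the same infimum for one round.

### B. Limits of All Mechanisms

**Theorem 1.** There are $a,C,N_0>0$, depending only on $K$, with the following property. If Assumption 1 holds, $0<\epsilon\le1$, $N=n\epsilon^2\ge N_0$ and $T\le\sqrt N$, then

$$\frac a{\Lambda_T(N/\log N)^2}\le R_1\le\frac C{\Lambda_T(N/\log N)^2},\qquad \frac a{\Lambda_T(N)^2}\le R_\infty\le R_1.\tag{4}$$

The upper bound uses public randomness and one bit per consumer.

Thus $R_1$ has order $T^{-2}(\log N/N)^{2/T}$ until $T$ reaches about $\log N$, and order $(\log N)^{-2}$ afterwards. It also follows from (4) that $R_1\le C'(\log N)^{2/T}R_\infty$.

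**Remark:** The upper bound rests on the fact that blurring the objective at scale $1/L$ costs only $O(L^{-2})$ at its optimum. For the lower bound, all rotations of an optimal codebook tie under the uniform law. We break the tie with a thin oscillating perturbation along one cluster boundary, which local protocols cannot locate.

### C. Noise Injection Characterization

Let $p_\lambda(w)=(2\lambda)^{-T}e^{-\|w\|_1/\lambda}$ be the Laplace density used in [1].

**Theorem 2.** Under Assumption 1, fix $K$, $T$ and $\lambda>0$. Suppose the operator observes $d_i+w_i$, where the $w_i$ are independent with density $p_\lambda$. As $n\to\infty$, the least risk of any estimator is

$$\Theta\big((\log n/n)^{2/(4T+1)}\big).\tag{5}$$

We next allow any noise. An *$\epsilon$-private additive mechanism* releases $d_i+w_i$. Given the public randomness, the $w_i$ are independent of each other and of the data. Their densities may depend on $n$, and they satisfy $p_i(y-x)\le e^\epsilon p_i(y-x')$ for all $y$ and all $x,x'\in\mathcal D$.

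**Definition 2.** Let $0<\kappa<1$. In the *rippled Laplace mechanism*, each consumer independently draws a public frequency $\omega$ from a density $\nu$, and a public uniform phase $\theta$. The consumer then adds noise with density

$$p_\lambda(w)\,\frac{1+\kappa\cos(\omega\cdot w+\theta)}{Z(\omega,\theta)},\tag{6}$$

where $Z(\omega,\theta)\in[1-\kappa,1+\kappa]$ is the normalizing constant.

The ripple increases the privacy parameter by at most $\log\frac{1+\kappa}{1-\kappa}$. In particular, $\lambda=8\sqrt T/\epsilon$ and $\kappa=\tanh(\epsilon/4)$ give an $\epsilon$-private additive mechanism.

**Theorem 3.** Under Assumption 1, fix $K$, $T$, $\epsilon\in(0,1]$, $\lambda>0$ and $\kappa\in(0,1)$, and let $n\to\infty$.

1. Every $\epsilon$-private additive mechanism has risk $\Omega\big((\log n/n)^{2/(T+1)}\big)$.
2. For a suitable $\nu$ and estimator, the rippled Laplace mechanism has risk $O\big((\log n/n)^{2/(T+1)}\big)$.
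3. If the rippled noise is added to $s_i$ instead of $d_i$, a suitable $\nu$ and estimator give risk $O\big((\log n/n)^{2/T}\big)$.

The density $\nu$ depends only on $n$ and $T$. By Theorem 1, the last rate is optimal among all one-round local protocols.

## IV. Numerical Illustration and Practical Discussion

### A. Numerical Illustration

A rate $(\log n/n)^{2/r}$ means that halving the risk asymptotically requires $2^{r/2}$ times as many consumers. The table evaluates this factor from the theorems. It is not an experiment.

| Interval | $T$ | Laplace | Best additive noise | Best one-round protocol |
|---|---|---|---|---|
| 240 min | 6 | $5.8\times10^3$ | 11 | 8 |
| 120 min | 12 | $2.4\times10^7$ | 91 | 64 |
| 30 min | 48 | $1.1\times10^{29}$ | $2.4\times10^7$ | $1.7\times10^7$ |

### B. Discussion about Practical Use

For the consumer, the ripple changes the probability of any event by at most a factor $(1+\kappa)/(1-\kappa)$. This includes the event of leaving a given cluster. Hence two mechanisms can have almost the same cluster stability in the sense of [1] and very different learning rates.

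For the operator, Theorem 1 quantifies the statistical cost of finer granularity, which can be weighed against the information lost by aggregation. At $T=48$, every realistic population has $\log N<T$. The logarithmic regime of Theorem 1 is then the relevant one, rather than the fixed-$T$ asymptotics in the table. All these statements concern the worst case, and well separated clusters can be much easier to learn.

## V. Conclusion

For fixed $K\ge2$ and $T\ge5$ signed readings, we have determined the minimax rates of k-means under Laplace noise, under the best additive noise, and under the best one-round local protocol. The last rate is uniform over $T\le\sqrt N$. The sharp dependence on $K$, the factor $(\log N)^{2/T}$ for interactive protocols, and efficient estimators remain open.

## References

[1] H. Wang, X. Luo, and C. Wu, "Differential privacy in consumer behavior analysis."

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

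[3] P. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[5] U. Stemmer, "Locally private k-means clustering," arXiv:1907.02513.

[6] A. Chaturvedi, M. Jones, and H. L. Nguyen, "Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error," arXiv:2105.15007.

[7] A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi, "Locally private k-means in one round," arXiv:2104.09734.

[8] M. Dupré la Tour, M. Henzinger, and D. Saulpic, "Making old things new: A unified algorithm for differentially private clustering," arXiv:2406.11649.

[9] S. Loustau, "Anisotropic oracle inequalities in noisy quantization," arXiv:1305.0630.

[10] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

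[11] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[12] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[13] D. Wang, M. Gaboardi, and J. Xu, "Empirical risk minimization in non-interactive local differential privacy revisited," in *NeurIPS*, 2018.

[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NeurIPS*, 2007.

[15] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[16] J. Acharya, C. Canonne, and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

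[18] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[19] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[20] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.

## Appendix

Let $B$ be the unit ball and $\sigma$ the uniform probability measure on $S$. For functions on $S$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\sigma)$, and $Pf=\int f\,dP$. For a unit vector $u$, the angle $\arccos(x\cdot u)$ has density $z_T\sin^{T-2}\theta$ under $\sigma$, where

$$z_T=\frac{\Gamma(T/2)}{\sqrt\pi\,\Gamma((T-1)/2)}\le\sqrt T.$$

The density of $x\cdot u$ is at most $z_T$. In Appendices A–C, the positive constants $a,C$ depend only on $K$. In Appendices D and E they may depend on all fixed parameters.

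Projecting centers onto a closed convex set that contains the data cannot increase the SSE. We may therefore take all outputs and optimal codebooks in $B^K$. Put

$$\varphi_{\mathbf c}(x)=\max_j\big(2x\cdot c_j-|c_j|^2\big),\qquad G_P=\max_{\mathbf c}P\varphi_{\mathbf c}.$$

Then $\mathcal E_P(\mathbf c)=G_P-P\varphi_{\mathbf c}$.

### A. Smoothing the Objective

**Lemma 1.** Let $W$ be a centered random vector and $\psi(x)=\mathbb E\varphi_{\mathbf c}(x+W)$. Then $\psi\ge\varphi_{\mathbf c}$, and

$$\mathcal E_P(\mathbf c)\le2(G_P-P\psi)+4\,\mathbb E|W|^2.$$

*Proof.* The first claim is Jensen's inequality. Let $\mathbf c-w$ be the codebook with every center shifted by $-w$, and put $e(w)=\mathcal E_P(\mathbf c-w)\ge0$. The identity

$$\varphi_{\mathbf c}(x+w)=\varphi_{\mathbf c-w}(x)+2x\cdot w+|w|^2$$

shows that $e(w)-|w|^2$ is concave and that $\mathbb Ee(W)=G_P-P\psi+\mathbb E|W|^2$.

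By concavity, for each $w$ there is a vector $g$ with $e(w+h)\le e(w)+g\cdot h+|h|^2$ for all $h$. Taking $h=-g/2$ gives $|g|^2\le4e(w)$. Taking $h=-w$ then gives $e(0)\le2e(w)+2|w|^2$. Average over $W$. ∎

Fix an even Schwartz probability density $k$ on $\mathbb R^K$ whose Fourier transform is supported in the unit ball. The normalized square of an even real Schwartz function with spectrum in the ball of radius $1/2$ will do. Let $\zeta$ have density $k$.

For $\mathbf c\in B^K$, let $U$ be a $T\times K$ matrix whose columns are an orthonormal basis of the span of the centers, padded with zero columns. Define

$$\psi_{\mathbf c,\ell}(x)=\mathbb E\varphi_{\mathbf c}(x+U\zeta/\ell)\quad(\ell\ge1),\qquad \xi_{\mathbf c,\ell}=\psi_{\mathbf c,\ell}-\psi_{\mathbf c,\ell/2}\quad(\ell\ge2).$$

Let $\delta(x)$ be the distance from $x$ to the union of the bisectors of distinct centers. Write $\partial^j$ for any $j$-fold derivative along unit vectors.

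**Lemma 2.** We have $|\psi_{\mathbf c,\ell}|\le C$ on $B$, and $|\partial^j\psi_{\mathbf c,\ell}|\le2\ell^{j-1}$ for $j\ge1$. Moreover,

$$|\partial^j\xi_{\mathbf c,\ell}(x)|\le\frac{C_j\ell^{j-1}}{1+\ell\delta(x)}\quad(j\ge0),\qquad \int\frac{d\sigma}{(1+\ell\delta)^2}\le\frac{K^2\sqrt T}\ell.\tag{7}$$

For $j\ge2$, the first bound in (7) also holds for $\psi_{\mathbf c,\ell}$.

*Proof.* We have $\psi_{\mathbf c,\ell}(x)=h(U^\top x)$, where $h$ is the convolution of the 2-Lipschitz function $y\mapsto\varphi_{\mathbf c}(Uy)$ with $\ell^Kk(\ell y)$. This gives the bound on $B$. Also $|\nabla h|\le2$, and $\nabla h$ has spectrum in the ball of radius $\ell$. By Bernstein's inequality, each further derivative costs at most a factor $\ell$.

Fix $x$, and let $\varphi^0$ be an affine piece of $\varphi_{\mathbf c}$ that is active at $x$. Then

$$|(\varphi_{\mathbf c}-\varphi^0)(x+w)|\le4|w|\,\mathbf 1\{|w|\ge\delta(x)\}.$$

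Smoothing preserves $\varphi^0$. Placing the derivatives on the kernel gives

$$|\partial^j(\psi_{\mathbf c,\ell}-\varphi^0)(x)|\le4\ell^{j-1}\int_{|y|\ge\ell\delta(x)}|y|\,|\nabla^jk(y)|\,dy\le\frac{C_j\ell^{j-1}}{1+\ell\delta(x)}.$$

This proves the pointwise claims. Finally, $\sigma(\delta\le r)\le K^2z_Tr$. Integrating this against $2\ell(1+\ell r)^{-3}dr$ gives the integral bound. ∎

For $m\ge1$, let $\mathcal C$ be the set of codebooks with centers in a fixed $1/m$-net of $B$, chosen so that $|\mathcal C|\le(3m)^{KT}$. Some member of $\mathcal C$ has excess at most $4/m$.

Suppose $P\psi_{\mathbf c,L}$ is estimated within $\Delta$ for every $\mathbf c\in\mathcal C$, and let $\hat{\mathbf c}$ maximize the estimate. Since $\psi_{\mathbf c,L}\ge\varphi_{\mathbf c}$, we have $P\psi_{\hat{\mathbf c},L}\ge G_P-4/m-2\Delta$. Lemma 1 gives

$$\mathcal E_P(\hat{\mathbf c})\le4\Delta+8/m+CL^{-2}.\tag{8}$$

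### B. Proof for Theorem 1: Upper Bound

*The protocol.* Take $m=N$. Let $\Phi$ map $S$ to unit vectors of a Euclidean space. Suppose that each $\psi_{\mathbf c,L}$ is within $2e^{-8L}$ of $v_{\mathbf c}\cdot\Phi$ on $S$, where $|v_{\mathbf c}|\le A$.

Give consumer $i$ a public standard Gaussian vector $g_i$. The consumer sends the sign of $g_i\cdot\Phi(s_i)$, flipped with probability $1/(1+e^\epsilon)$. This bit $b_i$ is $\epsilon$-private, and

$$\mathbb E[b_ig_i]=\tau P\Phi,\qquad \tau=\sqrt{2/\pi}\,\tanh(\epsilon/2)\ge a\epsilon.$$

Use the estimates $(n\tau)^{-1}\sum_ib_i\,g_i\cdot v_{\mathbf c}$. Since $|b_i|=1$, the summands are sub-Gaussian with norm at most $CA$. The sub-Gaussian maximal inequality and (8) give

$$R_1\le C\Big(L^{-2}+N^{-1}+A\sqrt{T\log N/N}\Big).\tag{9}$$

Representations can be added. A sum $\sum_jv_j\cdot\Phi_j$ with $|v_j|\le A_j$ and $|\Phi_j|=1$ has the required form with $A=\sum_jA_j$ and $\Phi=\bigoplus_j\sqrt{A_j/A}\,\Phi_j$.

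Let $\Pi_\ell$ be the Taylor polynomial of $\psi_{\mathbf c,\ell}$ at $0$, of degree $D=\lceil8\ell\rceil$. By Lemma 2, its error on $S$ is at most

$$2\ell^D/(D+1)!\le2(e\ell/D)^D\le2e^{-8\ell}.$$

We represent $\Pi_L$ in two ways.

*First representation.* Take $\Phi_j(x)=x^{\otimes j}$. The function $\psi_{\mathbf c,L}$ depends on at most $K$ orthonormal coordinates. So for $j\ge1$, its $j$th Taylor tensor has Euclidean norm at most $2K^{j/2}L^{j-1}/j!$. Hence $A\le Ce^{\sqrt KL}$.

Choose $L=\log N/(8\sqrt K)$. Since $T\le\sqrt N$, (9) gives

$$R_1\le C(\log N)^{-2}.\tag{10}$$

*Second representation.* Let $L=2^JT$, and write

$$\Pi_L=\Pi_T+\sum_{j=1}^J\big(\Pi_{2^jT}-\Pi_{2^{j-1}T}\big).$$

By Lemma 2 and the Taylor bound, the term with index $j\ge0$ has $L^2(\sigma)$ norm at most $C2^{-3j/2}$. It lies in the space of polynomials on $S$ of degree at most $8\cdot2^jT$. This space has dimension

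$$D_j\le2\binom{8\cdot2^jT+T-1}{T-1}\le2(30\cdot2^j)^{T-1}.$$

By rotation invariance, an orthonormal basis $(Y_i)$ of this space satisfies $\sum_iY_i(x)^2=D_j$. Taking $\Phi_j=(Y_i)_i/\sqrt{D_j}$ gives $A_j=C\sqrt{D_j}\,2^{-3j/2}$. Since $T\ge5$, summing the geometric series gives

$$A\le C\,30^{T/2}\,2^{J(T-4)/2}.$$

Put $X=N/\log N$. Using $T^5\le5^T$, we obtain

$$A\sqrt{T/X}\le CL^{-2}\sqrt{(150\cdot2^J)^T/X}.$$

If $X^{1/T}\ge150$, take the largest $J$ with $150\cdot2^J\le X^{1/T}$. Then $\Lambda_T(X)/300\le L\le N^{1/5}\log N$, and (9) proves the upper bound. Otherwise $\Lambda_T(X)\le150\log N$, and (10) proves it. ∎

### C. Proof for Theorem 1: Lower Bounds

**Lemma 3.** Let $P_\iota=(1+f_\iota)\sigma$ be shape laws with a random index $\iota$. Let $Q_\iota$ be the corresponding laws of the observations, and let $Q_0$ be a fixed law. Assume that, for some $\alpha>0$ and $0<p\le1/4$:

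1. for each $\iota$, some codebook $\mathbf c$ that is optimal for $\sigma$ has $\langle f_\iota,\varphi_{\mathbf c}\rangle\ge2\alpha$;
2. for each fixed $\mathbf c\in B^K$, $\Pr(\langle f_\iota,\varphi_{\mathbf c}\rangle\ge\alpha)\le p$.

Then every estimator has risk at least $\alpha/2$, provided that

$$\mathbb E\,\mathrm{KL}(Q_\iota\|Q_0)+\log2\le\tfrac12\log(1/p)\quad\text{or}\quad\mathbb E\,\mathrm{KL}(Q_0\|Q_\iota)\le\tfrac18.$$

*Proof.* We have $G_{P_\iota}\ge G_\sigma+2\alpha$ and $P_\iota\varphi_{\mathbf c}\le G_\sigma+\langle f_\iota,\varphi_{\mathbf c}\rangle$. So the event $\mathcal E_{P_\iota}(\hat{\mathbf c})\le\alpha$ has probability at most $p$ when the observations are drawn from $Q_0$ independently of $\iota$.

Let $\rho$ be its true probability. Data processing gives $\rho\log(1/p)\le\mathbb E\,\mathrm{KL}(Q_\iota\|Q_0)+\log2$. Pinsker's inequality gives $\rho\le p+\sqrt{\mathbb E\,\mathrm{KL}(Q_0\|Q_\iota)/2}$. In either case $\rho\le1/2$. ∎

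Fix a codebook $\mathbf c^*$ that is optimal for $\sigma$. Write $\varphi=\varphi_{\mathbf c^*}$, and let $c(x)$ be the center nearest to $x$. The centers are distinct, and each is the centroid of a cell of positive measure [18, Ch. 4]. The next lemma supplies all the further information that we need about $\mathbf c^*$.

**Lemma 4.** The distributional Laplacian of $\varphi$ on $S$ is

$$\Delta_S\varphi=\mu-2(T-1)\,(x\cdot c(x))\,\sigma,\tag{11}$$

where $\mu\ge0$, $\mu(S)\le2K$ and $\|x\cdot c(x)\|\le\sqrt{3K}/T$. The common boundary of some two cells has $\mu$-mass at least $K^{-2}$. It lies in a set $\{x\cdot u=\cos\theta_0\}$ with $|u|=1$ and $\sin\theta_0\ge a$.

*Proof.* Let cell $j$ have mass $p_j$, and put $y_j=x\cdot c_j/|c_j|$ when $c_j\ne0$. The centroid property and Jensen's inequality give

$$p_j|c_j|^2\le\mathbb Ey_j^2=1/T,\qquad |c_j|^2\,\mathbb E[y_j^2\mathbf 1_{\text{cell }j}]\le\mathbb Ey_j^4\le3/T^2.$$

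Summing gives $G_\sigma=\sum_jp_j|c_j|^2\le K/T$ and the stated norm bound. Using the two centers $\pm(\mathbb E|x_1|)e_1$ and Hölder's inequality, we also get

$$G_\sigma\ge(\mathbb E|x_1|)^2\ge(\mathbb Ex_1^2)^3/\mathbb Ex_1^4\ge1/(3T).$$

Green's formula on the cells yields (11), where $\mu$ records the jumps of the normal derivative. The boundary between cells $i$ and $j$ lies in a set $\{x\cdot u=\cos\theta\}$, with $u=(c_i-c_j)/|c_i-c_j|$. The jump there is $2|c_i-c_j|\sin\theta\ge0$. Hence this boundary has mass at most $4z_T\sin^{T-1}\theta$.

Testing (11) against $1$ gives $\mu(S)=2(T-1)G_\sigma\in[1/2,2K]$. One of the at most $K^2/2$ boundaries therefore has mass at least $K^{-2}$. Its angle satisfies $\sin\theta_0\ge(4K^2\sqrt T)^{-1/(T-1)}\ge a$. ∎

For a rotation $R$, write $f_R(x)=f(R^{-1}x)$. Below, $R$ is Haar distributed.

**Lemma 5.** There is $\gamma=\gamma(K)>0$ such that, for every integer $L\ge3T$, some continuous $f$ on $S$ has the following properties:

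1. $|f|\le1/2$, $\|f\|^2\le\sqrt T/L$, and $f$ is orthogonal to all polynomials of degree at most $L/2$;
2. $\langle f,\varphi\rangle\ge\gamma L^{-2}$;
3. $\mathbb E_R\langle f_R,g\rangle^2\le(4T/L)^T\|g\|^2$ for every $g\in L^2(\sigma)$.

*Proof.* The unnormalized Fejér kernel $F_r(\theta)=\sum_j(r-|j|)_+e^{ij\theta}$ satisfies $0\le F_r\le F_r(0)=r^2$ and has integral $2\pi r$ over a period. For an integer $m\ge8$ chosen below, put $M=mL$ and

$$\Omega=M^{-2}\big(F_M-(m-1)F_{2L}+(m-2)F_L\big).$$

Its Fourier coefficients vanish for $|j|\le L$. Also

$$\Omega\ge F_M/M^2-4/m,\qquad|\Omega|\le2,\qquad\int_{-\pi}^{\pi}|\Omega|\le8\pi/M.$$

Take $u,\theta_0$ from Lemma 4, and choose $b\in\{2,3\}$ with $T+b$ even. Define

$$\Omega_0(\theta)=\Omega(\theta-\theta_0)+\Omega(\theta+\theta_0),\quad V(\theta)=\Omega_0(\theta)\sin^b\theta,\quad v(x)=V(\arccos(x\cdot u)).$$

Since $\Omega_0$ is even, it is a polynomial in $\cos\theta$, and so $v\in C^2(S)$. As a function of $\theta$, $\Delta_Sv$ equals $H=V''+(T-2)V'\cot\theta$. Because $b\ge2$,

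$$|H|\le C\big(|\Omega_0''|+T|\Omega_0'|+T|\Omega_0|\big).$$

Bernstein's inequality for trigonometric polynomials, in $L^\infty$ and in $L^1$, gives $|H|\le C_0M^2$ and $\int_0^\pi|H|\le C_0M$ for an absolute constant $C_0$. Set

$$f=\Delta_Sv/(2C_0M^2).$$

The two size bounds in property 1 follow.

Let $P_l$ be the Gegenbauer polynomial of degree $l$ for $S$, with $P_l(1)=1$, and put $f_l=\int f(x)P_l(x\cdot u)\,d\sigma$. The function $P_l(x\cdot u)$ is an eigenfunction of $\Delta_S$. Hence $f_l$ is a multiple of

$$\int_{-\pi}^{\pi}\Omega_0(\theta)\,P_l(\cos\theta)\sin^{T-2+b}\theta\,d\theta.$$

This vanishes when $l+T+1\le L$, and in particular when $l\le L/2$. Since $f$ depends only on $x\cdot u$, property 1 follows.

For property 2, we have $v\ge-8/m$ everywhere, and $v\ge\sin^3\theta_0-8/m$ on the chosen boundary. Also $\|v\|^2\le C\sqrt T/M\le C/m$. By Lemma 4,

$$\langle\Delta_Sv,\varphi\rangle\ge\frac{\sin^3\theta_0}{K^2}-\frac{16K}m-2\sqrt{3K}\,\|v\|.$$

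For $m$ large in terms of $K$ alone, this is at least a positive constant depending only on $K$. Property 2 follows.

For property 3, the Funk–Hecke formula gives $\mathbb E_R\langle f_R,g\rangle^2\le\sup_lf_l^2\,\|g\|^2$. We use the classical bound [19, Sec. 2.7]

$$|P_l(\cos\theta)|\sin^{T-2}\theta\le\pi^{-1/2}\,\Gamma\big(\tfrac{T-1}2\big)(4/l)^{T/2-1}\qquad(l\ge1).$$

For $l>L/2$, it gives

$$|f_l|\le\frac{\Gamma(T/2)}{2\pi M}\Big(\frac8L\Big)^{T/2-1}\le\Big(\frac{4T}L\Big)^{T/2}.\qquad∎$$

*Completion of the proof.* Take $|d|=1$ and $P_R=(1+f_R)\sigma$. Put $\alpha=\gamma/(2L^2)$ and $\beta=(4T/L)^T$. Condition 1 of Lemma 3 holds with the codebook $R\mathbf c^*$. Since $|\varphi_{\mathbf c}|\le3$ on $S$, Chebyshev's inequality gives

$$\Pr(\langle f_R,\varphi_{\mathbf c}\rangle\ge\alpha)\le36\gamma^{-2}L^4\beta.\tag{12}$$

Let $Q_R$ and $Q_0$ be the transcript laws under $P_R$ and $\sigma$. Define

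$$y_i(R,z)=\frac{\langle f_R,q_i(z,\cdot)\rangle}{\langle1,q_i(z,\cdot)\rangle}.$$

Then $|y_i|\le1/2$ and $dQ_R/dQ_0=\prod_i(1+y_i)$. The measure $(1+y_i)Q_0$ is the transcript law when only consumer $i$ has law $P_R$. Hence $\mathbb E_{Q_0}y_i=0$, even with interaction.

By (3), the function $q_i/\langle1,q_i\rangle-1$ is bounded in absolute value by $e^\epsilon-1\le2\epsilon$. Lemma 5 therefore gives $\mathbb E_Ry_i^2\le4\epsilon^2\beta$ for each $z$. Using $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, we obtain

$$\mathbb E_R\,\mathrm{KL}(Q_0\|Q_R)\le4N\beta.$$

In one round, the messages are independent given the public randomness. Bounding the divergence of each message by its chi-square divergence also gives $\mathbb E_R\,\mathrm{KL}(Q_R\|Q_0)\le4N\beta$.

Let $X=N$ for interactive protocols, and $X=N/\log N$ for one round. Choose $L=4T\lceil C_1X^{1/T}\rceil$. Then $\beta\le C_1^{-5}/X$, and the right side of (12) is at most

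$$CT^4C_1^{4-T}X^{-1/5}\le X^{-1/5}/4=:p$$

when $C_1$ is large in terms of $K$. After increasing $C_1$ if necessary, the respective divergence condition of Lemma 3 holds. The risk is therefore at least $a(TX^{1/T})^{-2}$.

If $T>\log X$, apply this result within a subspace of dimension $t=\lceil\log X\rceil$. Here $5\le t\le T$ and $tX^{1/t}\le2e\log X$. This completes the proof of Theorem 1. ∎

### D. Proof for Theorem 2

We first record a consequence of (8), with $m=n$. Suppose that for each $\mathbf c$, one release gives an unbiased estimate of $P\psi_{\mathbf c,L}$ with variance at most $CL^{r-4}$, where $r\ge5$ is fixed.

The median-of-means estimator has error at most $C\sqrt{\mathrm{Var}\cdot\log(1/\rho)/n}$ with probability $1-\rho$ [20]. Take $\rho=1/(n|\mathcal C|)$, and note that the excess is always at most $4$. For $L\asymp(n/\log n)^{1/r}$, the risk is at most

$$C\Big(L^{-2}+\sqrt{L^{r-4}\log n/n}+1/n\Big)\le C(\log n/n)^{2/r}.\tag{13}$$

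*Upper bound.* Let $\mathcal L=\prod_{i=1}^T(1-\lambda^2\partial_i^2)$. Then $(\mathcal Lg)*p_\lambda=g$ for every $g\in C_c^\infty$. Fix a smooth $\chi$, equal to $1$ on $[1,2]$ and supported in $[1/2,3]$. Put $g(x)=\chi(|x|)\,\psi_{\mathbf c,L}(x/|x|)$.

The statistic $\mathcal Lg(d+w)$ is unbiased for $P\psi_{\mathbf c,L}$. Lemma 2 gives

$$|\mathcal Lg(x)|\le C+\frac{CL^{2T-1}}{1+L\delta(x/|x|)},\qquad\int(\mathcal Lg)^2\,dx\le CL^{4T-3}.$$

The density of $d+w$ is at most $(2\lambda)^{-T}$. So (13) applies with $r=4T+1$.

*Lower bound.* Let $p_0$ be a smooth radial density supported in $\mathcal D$ and positive at radius $3/2$. Its shape law is $\sigma$.

Choose a point $x_0$ on the boundary from Lemma 4 at which only its two centers $c_i,c_j$ are nearest. Almost every point of that boundary qualifies. The function $\vartheta(x)=x\cdot u/|x|-\cos\theta_0$ has nonzero gradient at $3x_0/2$. After rotating $\mathbf c^*$, $u$ and $x_0$ together, we may assume that every coordinate of this gradient is positive.

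Let $R_t$ be the rotation by angle $t$ in the plane of $x_0$ and $u$, and put $\vartheta_t=\vartheta\circ R_t^{-1}$. On a small ball $O$ centered at $3x_0/2$, and for all small $|t|$, the following hold:

- $p_0\ge a$, all coordinates of $\nabla\vartheta_t$ are at least $a$, and $|\partial_t\vartheta_t|\ge a$;
- $\varphi_{R_t\mathbf c^*}(x/|x|)$ is a smooth function plus $2|c_i-c_j|(\vartheta_t)_+$.

Take $\chi_0\in C_c^\infty(O)$, nonnegative and positive at the center of $O$. Take $\eta\in C_c^\infty(-1,1)$ with $\eta^{(2T-1)}(0)=(-1)^T$. For a small constant $a_0>0$, set

$$g_t=a_0L^{-2T-1}\,\partial_1\big[\chi_0\,\eta(L\vartheta_t)\big],\qquad f_t=\mathcal Lg_t.$$

Both functions are supported in $O_t=O\cap\{|\vartheta_t|<1/L\}$, which has volume $O(1/L)$. We have $\int f_t=0$ and

$$f_t=a_0(-\lambda^2)^T\chi_0\,\partial_1\vartheta_t\prod_l(\partial_l\vartheta_t)^2\;\eta^{(2T+1)}(L\vartheta_t)+O(a_0/L).\tag{14}$$

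So $p_0+f_t$ is a probability density when $a_0$ is small. We apply Lemma 3 to the induced shape laws. Its pairing becomes $\int f_t(x)\varphi_{\mathbf c}(x/|x|)\,dx$.

For $\mathbf c=R_t\mathbf c^*$, the smooth part contributes $O(L^{-2T})$, by moving $\mathcal L$ onto it. For the remaining part, use (14), the coarea formula and the identity $\int_0^\infty y\,\eta^{(2T+1)}(y)\,dy=\eta^{(2T-1)}(0)$. They give

$$\int f_t\,(\vartheta_t)_+\,dx=\frac{a_0\lambda^{2T}}{L^2}\int_{\vartheta_t=0}\frac{\chi_0\,\partial_1\vartheta_t\prod_l(\partial_l\vartheta_t)^2}{|\nabla\vartheta_t|}+O(L^{-3}).$$

The surface integral is bounded below for small $|t|$. Thus condition 1 holds with $\alpha=aL^{-2}$.

Since $|\partial_t\vartheta_t|\ge a$, there are at least $aL$ small values of $t$ whose sets $O_t$ are disjoint. Let the random index be uniform on these values. Write $f_t=(1-\lambda^2\partial_1^2)h_t$, where

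$$h_t=\prod_{l\ge2}(1-\lambda^2\partial_l^2)\,g_t.$$

Then $|h_t|\le CL^{-2}$, and $h_t$ is supported in $O_t$.

For any $\mathbf c\in B^K$, the function $\varphi_{\mathbf c}(x/|x|)$ is a maximum of functions with uniformly bounded $C^2$ norms on $O$. It is therefore uniformly Lipschitz and semiconvex. So applying $1-\lambda^2\partial_1^2$ to it yields a measure of total variation at most $C$ on $O$. By disjointness,

$$\sum_t\Big|\int f_t(x)\,\varphi_{\mathbf c}(x/|x|)\,dx\Big|\le CL^{-2}.$$

Hence condition 2 holds with $p=C/L$.

One noisy profile has density $p_0*p_\lambda+g_t$, and $p_0*p_\lambda\ge a$ on $O$. Let $Q_0$ be the law of the observations under $p_0$. The chi-square bound gives

$$\mathrm{KL}(Q_t\|Q_0)\le Cn\int g_t^2\le CnL^{-4T-1}.$$

Lemma 3 now applies with $L=C_1(n/\log n)^{1/(4T+1)}$, for $C_1$ and $n$ large. This completes the proof of Theorem 2. ∎

### E. Proof for Theorem 3

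We normalize Fourier transforms so that $g(x)=\int\hat g(\omega)e^{i\omega\cdot x}\,d\omega$.

*Part 1.* Take $f$ from Lemma 5 and $p_0$ from Appendix D. Put $F(x)=p_0(x)f(x/|x|)$. The density $p_0+F_R$ has shape law $(1+f_R)\sigma$. By Lemma 5 and (12), the two conditions of Lemma 3 hold with $\alpha=aL^{-2}$ and $p=C/L$.

We claim that

$$\sup_\omega\,\mathbb E_R|\hat F_R(\omega)|^2\le CL^{-T-1}.\tag{15}$$

If $|\omega|\le L/40$, then $e^{-i\omega\cdot x}$ is within $e^{-L/2}$ of its Taylor polynomial of degree $\lfloor L/2\rfloor$ on $\mathcal D$. Since $F_R$ annihilates this polynomial, $|\hat F_R(\omega)|\le Ce^{-L/2}$.

For the other frequencies, let $I(r)$ be the average of $|\hat F|^2$ over the sphere of radius $r$. Integrating the derivative of $r^TI(r)$ and using Plancherel's identity gives

$$r^TI(r)\le C\int\big(|\hat F|^2+|\hat F|\,|\omega\cdot\nabla\hat F|\big)d\omega\le C\int\big(F^2+(x\cdot\nabla F)^2\big)dx.$$

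In the sense of distributions, $x\cdot\nabla F=(x\cdot\nabla p_0)f(x/|x|)$. The right side is therefore at most $C\|f\|^2\le C/L$. This proves (15).

Now condition on the public randomness, and let $p_i$ be one noise density. Since $\mathcal D-\mathcal D$ is the ball of radius $4$, privacy gives $p_i(w)\le e^\epsilon p_i(w')$ whenever $|w-w'|\le4$.

Partition $\mathbb R^T$ into congruent cubes $E$ of diameter $1$. Let $E'$ be the $2$-neighborhood of $E$, and let $m_E$ be the value of $p_i$ at the center of $E$. On $E'$, $p_i$ is within a factor $e^\epsilon$ of $m_E$. In particular $\sum_Em_E\le C$.

On $E$, we have $p_0*p_i\ge e^{-\epsilon}m_E$ and $F_R*p_i=F_R*(p_i\mathbf 1_{E'})$. By Plancherel's identity and (15),

$$\mathbb E_R\int\frac{(F_R*p_i)^2}{p_0*p_i}\le\sum_E\frac{CL^{-T-1}}{m_E}\int_{E'}p_i^2\le CL^{-T-1}.$$

Thus $\mathbb E_R\,\mathrm{KL}(Q_R\|Q_0)\le CnL^{-T-1}$. Lemma 3, with $L=\lceil C_1(n/\log n)^{1/(T+1)}\rceil$ and $C_1$ large, proves Part 1.

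*Parts 2 and 3.* Put $r=T+1$ in Part 2 and $r=T$ in Part 3. Let $L\asymp(n/\log n)^{1/r}$ be a power of two, and let $\ell$ range over $1,2,4,\dots,L$. Set $\xi_{\mathbf c,1}=\psi_{\mathbf c,1}$, and define

$$g_\ell(x)=\chi_\ell(|x|)\,\xi_{\mathbf c,\ell}(x/|x|),\qquad g=\sum_\ell g_\ell.$$

Here $\chi_\ell=\chi$ in Part 2, and $\chi_\ell(t)=\chi(1+\ell(t-1))$ in Part 3. In both cases, $g(x)=\psi_{\mathbf c,L}(x/|x|)$ at every vector $x$ to which noise may be added.

By Lemma 2, $\int|\partial^jg_\ell|^2\le C\ell^{2j-3}$ for $0\le j\le T$ in Part 2. In Part 3 the thinner radial support improves this to $C\ell^{2j-4}$.

Let $\nu_\ell$ be the probability density proportional to $(1+|\omega|^2/\ell^2)^{-T}$, and put $A_\ell=\ell^{(r-4)/2}$. In both cases, Plancherel's identity gives

$$\int|\hat g_\ell|^2/\nu_\ell\le CA_\ell^2.$$

Choose the frequency density $\nu=\sum_\ell A_\ell\nu_\ell\big/\sum_\ell A_\ell$. By the Cauchy–Schwarz inequality, and since $r\ge5$,

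$$\int\frac{|\hat g|^2}\nu\le\Big(\sum_\ell A_\ell\Big)\sum_\ell\int\frac{|\hat g_\ell|^2}{A_\ell\nu_\ell}\le C\Big(\sum_\ell A_\ell\Big)^2\le CL^{r-4}.\tag{16}$$

Let $Y=x+w$ be the release. Averaging (6) over the uniform phase gives

$$\mathbb E\big[Z(\omega,\theta)\,e^{i(\omega\cdot Y+\theta)}\,\big|\,x,\omega\big]=\frac\kappa2\,e^{i\omega\cdot x}.$$

The factor $\kappa/2$ does not decay with $\omega$. By Fourier inversion, the statistic

$$\mathrm{Re}\left[\frac{2Z(\omega,\theta)}\kappa\,\frac{\hat g(\omega)}{\nu(\omega)}\,e^{i(\omega\cdot Y+\theta)}\right]$$

has conditional mean $g(x)$ given $x$. It is therefore unbiased for $P\psi_{\mathbf c,L}$, and by (16) its variance is at most $CL^{r-4}$. Now (13) gives both upper bounds. This completes the proof of Theorem 3. ∎
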